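# Common Retractions for Geodesically Convex Sets on Manifolds

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine when the retraction-specific convexity of Xu and Wu contains geodesic convexity. Each closed geodesically convex set is $R$-convex for a smooth retraction $R$ adapted to it. On surfaces and in constant curvature, one explicit retraction serves all of these sets. On every other manifold there are two convex bodies that no retraction serves: no $C^1$ chart makes both convex near their common point. In dimension at least three, the exponential map serves all geodesically convex sets exactly when the curvature is constant and nonnegative. As applications, we treat the manifold of weighted low-rank approximation and characterize flatness by the retraction convexity of pairs of functions.

## 1 Introduction

Xu and Wu [13] run gradient projection on sets that are convex relative to a retraction $R$. This paper asks whether $R$ can be chosen, before the constraint is known, so that every geodesically convex constraint is of this kind. Section 2 recalls the two notions of convexity. Section 3 gives the answer: this is possible exactly on surfaces and in constant curvature, and elsewhere two constraints already prevent it. Section 4 contains applications. The proofs are in the appendices.

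**Related Work and Contributions.** Remark 2.4(2) of the first version of [13] asserts that the exponential map always has this property. We show that the assertion fails already in the hyperbolic plane. The revised version of [13] keeps the definition and omits the assertion from the accompanying remark. The convergence theorems of [13] do not depend on it.

Several results tie convexity in normal coordinates to curvature. Kristály, Li, López and Nicolae [7] prove that a Hadamard manifold is flat if geodesic convex hulls agree with hulls formed in normal coordinates. Zou [14] proves that star-kernels in a Hadamard manifold are always convex precisely on surfaces and in constant curvature. Scieur et al. [12] use convexity of $\exp_x^{-1}(C)$ in their definition of Riemannian strong convexity. In these works the chart is prescribed. Here it is an arbitrary $C^1$ chart, which may depend on the sets.

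For a single set, convexifying charts go back to Reshetnyak [11]; see Lytchak [8] for the general statement on sets of positive reach. Our Proposition 3.1 uses their quadratic shear, and makes it vary with the base point as a retraction must.

The main contribution is the obstruction in Theorem 3.3. It is related to Beltrami's theorem [2], by which charts straightening all geodesics exist only in constant curvature. A retraction need not straighten all geodesics, because $R_x$ only sees sets through $x$. Nor can one test it on totally geodesic hypersurfaces, since generic manifolds have none. Lytchak and Petrunin [9] show that the Jacobi operator restricts the flat parts of convex boundaries, and Qiu [10] constructs convex bodies with a boundary segment. The same operator drives our proofs. We use bodies with infinitely many almost flat faces, whose creases no $C^1$ chart can remove.

## 2 Two Notions of Convex Sets on Manifolds

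Throughout, $M$ is a smooth, connected, complete Riemannian manifold of dimension at least two.

**Definition 2.1** ([1]). A *retraction* is a $C^1$ map $R:TM\to M$ whose restrictions $R_x$ to the tangent spaces satisfy $R_x(0)=x$ and $dR_x|_0=\mathrm{id}$.

**Definition 2.2** ([13]). A closed set $C\subset M$ is *$R$-convex* if there are closed convex sets $C_x\subset T_xM$, $x\in C$, with the following properties.

1. (**Local surjectivity**) $0\in C_x$, $R_x(C_x)\subset C$, and $R_x$ maps an open neighborhood of $0$ in $C_x$ homeomorphically onto an open neighborhood of $x$ in $C$.
2. (**Projective continuity**) The nearest-point projection $(x,v)\mapsto\Pi_{C_x}(v)$ is continuous on $TM|_C$.

**Definition 2.3.** A set is *strongly convex* if any two of its points are joined in $M$ by a unique minimizing geodesic, and this geodesic lies in the set. A *convex body* is a compact strongly convex set with nonempty interior. A closed set $C$ is *g-convex* if each of its points has a neighborhood whose intersection with $C$ is strongly convex. A retraction $R$ is *universal* if every g-convex set is $R$-convex.

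Closed totally convex sets and closed strongly convex sets, in the sense of [3], are g-convex. We say that a $C^1$ chart $\phi$ *convexifies $C$ at $x$* if the intersection of $\phi(C)$ with some ball centered at $\phi(x)$ is convex.

**Lemma 2.4.** *Let $R$ be a retraction and $C$ a closed set.*

1. *If $C$ is $R$-convex, the chart $R_x^{-1}$ convexifies $C$ at $x$ for every $x\in C$.*
2. *Suppose each point of $C$ has a neighborhood $U$ and a $\delta>0$ such that $\{v:|v|\le\delta,\ R_x(v)\in C\}$ is convex for all $x\in C\cap U$. Then $C$ is $R$-convex.*

## 3 Common Retractions

### 3.1 One set

**Proposition 3.1.** *For every g-convex set $C$ there is a smooth vector field $X$ on $M$ such that $C$ is $R$-convex for*
$$R_x(v)=\exp_x\big(v-|v|^2X(x)\big).$$
*If $M$ is a Hadamard manifold and $C$ is strongly convex with an interior point $o$, one may take $X(x)=\log_xo$.*

### 3.2 Surfaces and constant curvature

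**Proposition 3.2.** *Let $M$ be a surface or have constant curvature, and let $K(x)$ be its curvature at $x$. For a smooth function $a$ on $M$, put*
$$R^a_x(v)=\exp_x\big((1+a(x)|v|^2)\,v\big).$$

1. *If $3a+K>0$ everywhere, then $R^a$ is universal.*
2. *If $3a+K<0$ somewhere, then some compact strongly convex set is not $R^a$-convex.*

### 3.3 Obstructions

Call $x$ *anisotropic* if the sectional curvatures at $x$ are not all equal. This requires $\dim M\ge3$.

**Theorem 3.3.** *If $x$ is anisotropic, there are convex bodies $C^+,C^-$ with $C^+\cap C^-=\{x\}$ such that no $C^1$ chart convexifies both at $x$.*

These bodies have creases. Smooth bodies also give an obstruction, if the body may depend on the chart.

**Theorem 3.4.** *If $x$ is anisotropic, then every $C^1$ chart around $x$ fails to convexify, at $x$, some convex body with smooth boundary.*

### 3.4 Classification results

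**Theorem 3.5.** *The following statements are equivalent.*

1. *$M$ is a surface or has constant sectional curvature.*
2. *$M$ has a smooth universal retraction.*
3. *For some retraction $R$, every convex body with smooth boundary is $R$-convex.*
4. *For any two convex bodies, there is a retraction $R$ such that both are $R$-convex.*

By Proposition 3.1, "two" cannot be replaced by "one" in (4).

**Corollary 3.6.** *If $\dim M\ge3$, then $\exp$ is universal if and only if $M$ has constant nonnegative curvature. On a surface, $\exp$ is universal if $K>0$ everywhere, and is not universal if $K<0$ somewhere. On a Hadamard manifold, $\exp$ is universal if and only if $M$ is flat.*

## 4 Applications: Matrix Manifolds and Convex Functions

### 4.1 Weighted low-rank approximation

The application in [13] takes place on
$$\mathcal M=\mathrm{St}(m,p)\times\mathbb R^p\times\mathrm{St}(n,p),\qquad 1\le p\le\min\{m,n\},$$
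with the product of the Frobenius and Euclidean metrics.

**Corollary 4.1.** *If $\max\{m,n\}\ge3$, then through every point of $\mathcal M$ there are two convex bodies that are not both $R$-convex for any retraction $R$.*

The same holds for positive definite matrices of size at least two with the affine-invariant metric, and for Grassmannians of $p$-planes in $\mathbb R^n$ with $2\le p\le n-2$. These homogeneous spaces have both zero and nonzero sectional curvatures.

### 4.2 Retraction-convex functions

For composite objectives $f_1+f_2$, the rate analysis of Huang and Wei [6] assumes that both pullbacks $f_i\circ R_x$ are convex. Geodesic convexity guarantees this only on flat manifolds, however $R$ is chosen.

**Corollary 4.2.** *If the curvature tensor is nonzero at $x$, there are Lipschitz geodesically convex functions $f_1,f_2$ near $x$ such that no retraction makes both $f_1\circ R_x$ and $f_2\circ R_x$ convex near $0$. If $M$ is flat, then $f\circ\exp_x$ is convex near $0$ for every $f$ that is geodesically convex near $x$.*

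## 5 Conclusion and Final Remarks

Every g-convex constraint fits the framework of [13] once the retraction is adapted to it. A retraction that fits all such constraints, or even a retraction for each pair, exists only on surfaces and in constant curvature.

**Limitations.** Theorem 3.5 covers all dimensions, but Corollary 3.6 does not decide whether $\exp$ itself is universal on a nonflat surface whose curvature is nonnegative and has zeros. The obstructions use the exact local surjectivity in Definition 2.2. They do not rule out algorithms based on convex inner approximations of the constraint.

## References

[1] P.-A. Absil, R. Mahony, R. Sepulchre. *Optimization Algorithms on Matrix Manifolds.* Princeton University Press, 2008.

[2] E. Beltrami. Risoluzione del problema: riportare i punti di una superficie sopra un piano in modo che le linee geodetiche vengano rappresentate da linee rette. *Ann. Mat. Pura Appl.* 7 (1865), 185–204.

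[3] N. Boumal. *An Introduction to Optimization on Smooth Manifolds.* Cambridge University Press, 2023.

[4] J. Cheeger, D. Gromoll. On the structure of complete manifolds of nonnegative curvature. *Ann. of Math.* 96 (1972), 413–443.

[5] M. P. do Carmo. *Riemannian Geometry.* Birkhäuser, 1992.

[6] W. Huang, K. Wei. Riemannian proximal gradient methods. *Math. Program.* 194 (2022), 371–413.

[7] A. Kristály, C. Li, G. López, A. Nicolae. What do 'convexities' imply on Hadamard manifolds? arXiv:1408.0591.

[8] A. Lytchak. A note on subsets of positive reach. arXiv:2302.05157.

[9] A. Lytchak, A. Petrunin. About every convex set in any generic Riemannian manifold. arXiv:2103.15189.

[10] H. Qiu. Riemannian convex bodies with a boundary geodesic segment. arXiv:2611.02355.

[11] Yu. G. Reshetnyak. On a generalization of convex surfaces. *Mat. Sb.* 40(82) (1956), 381–398.

[12] D. Scieur, D. Martínez-Rubio, T. Kerdreux, A. d'Aspremont, S. Pokutta. Strong convexity of sets in Riemannian manifolds. arXiv:2312.03583.

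[13] C. Xu, H. Wu. Retraction-based gradient projection algorithms on manifolds. arXiv:2609.30885v1. Revised as *Retraction-based gradient projection methods on Riemannian manifolds.*

[14] X. Zou. Star-kernel convexity and curvature rigidity on Hadamard manifolds. arXiv:2612.16285.

## Appendix A. Proofs of Results in Sections 2 and 3

### A.1 Convexity bundles

*Proof of Lemma 2.4.* (1) Let $v$ be small with $R_x(v)\in C$. Local surjectivity gives a small $v'\in C_x$ with $R_x(v')=R_x(v)$. Since $R_x$ is injective near $0$, we have $v=v'$. Thus $R_x^{-1}(C)$ and $C_x$ agree near $0$.

(2) By the inverse function theorem and a partition of unity, there is a continuous $\delta:M\to(0,\infty)$ with two properties. First, $(x,v)\mapsto(x,R_x(v))$ is a diffeomorphism from $\{|v|<2\delta(x)\}$ onto an open subset of $M\times M$. Second,
$$C_x=\{v:|v|\le\delta(x),\ R_x(v)\in C\}$$
is convex for each $x\in C$. These sets are closed and satisfy local surjectivity.

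Let $(x_k,v_k)\to(x,v)$ in $TM|_C$. The vectors $w_k=\Pi_{C_{x_k}}(v_k)$ are bounded, and any limit point $w$ lies in $C_x$. For $u\in C_x$ and $0<t<1$, the vectors $u_k=R_{x_k}^{-1}(R_x(tu))$ converge to $tu$ and lie in $C_{x_k}$ for large $k$. Hence $\langle v_k-w_k,u_k-w_k\rangle\le0$. Passing to the limit and then letting $t\to1$ gives $\langle v-w,u-w\rangle\le0$. So $w=\Pi_{C_x}(v)$. ∎

### A.2 One set

We use [4, Theorem 1.6]: each component of a g-convex set is the closure of a smooth, embedded, totally geodesic submanifold $N$ that is open in that component.

*Proof of Proposition 3.1.* Fix $x_0\in C$. Take a small open ball $B$ around $x_0$ such that $C\cap B$ is strongly convex and each $\log_x$, $x\in B$, is a chart on $B$. Choose $o\in N\cap B$, and let $k=\dim N$. For $x\in C\cap B$, put
$$D_x=\log_x(C\cap B),\qquad E_x=\operatorname{span}D_x.$$
Since $D_x$ is star-shaped, $E_x$ does not depend on $B$.

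If $x\in N$, then $D_x\subset T_xN$, so any $k+1$ vectors $\log_xy_i$ with $y_i\in C\cap B$ are dependent. By density this holds for every $x\in C\cap B$. Therefore $\dim E_x=k$, and $\log_x(N\cap B)$ is open in $E_x$.

Take a closed $k$-disc around $o$ in $N\cap B$. For $x\in C$ near $x_0$, the image of its boundary under $\log_x$ stays uniformly away from $\log_xo$. So $D_x$ contains a closed ball $Q_x\subset E_x$ centered at $\log_xo$, of a fixed radius $2\eta_0$.

For $u\in D_x$ and $q\in Q_x$, let $\gamma_{u,q}:[0,1]\to D_x$ be the geodesic from $u$ to $q$ in the chart $\log_x$. For $0<t\le1$, consider
$$\Phi_t:Q_x\to E_x,\qquad \Phi_t(q)=\frac{\gamma_{u,q}(t)-u}{t}=\int_0^1\dot\gamma_{u,q}(st)\,ds.$$
This is the identity when $u=0$. For small $u$ it is within $\eta_0$ of the identity, uniformly in $t$ and in $x$ near $x_0$. By Brouwer's theorem, its image contains the concentric ball of radius $\eta_0$. Thus, for some $\eta>0$ and all $x\in C$ near $x_0$,
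$$|u|\le\eta,\ \ \exp_xu\in C\quad\Longrightarrow\quad\exp_x\big(u+t(\log_xo+e)\big)\in C\tag{A.1}$$
whenever $0\le t\le1$, $e\in E_x$ and $|e|\le\eta$.

Take a partition of unity subordinate to these neighborhoods and to $M\setminus C$, and put $X(x)=\sum_i\rho_i(x)\log_xo_i$. On $C$ we have $\sum_i\rho_i=1$ and $X(x)\in E_x$. Apply (A.1) successively with the steps $t\rho_i(x)$. This shows that (A.1) holds locally with $X(x)$ in place of $\log_xo$, for a smaller $\eta$ and $0\le t\le\eta$. In the Hadamard case, take $B=M$ and the same $o$ for every $x_0$.

Now let $|v_0|,|v_1|\le\delta$ be distinct with $R_x(v_i)\in C$. For small $\delta$, the vectors $u_i=v_i-|v_i|^2X(x)$ lie in $D_x$. So does their geodesic midpoint $u$. The Christoffel symbols along this geodesic are $O(\delta)$, so
$$u-\tfrac12(u_0+u_1)=O(\delta|v_1-v_0|^2).$$
With $m=\frac12(v_0+v_1)$ and $t=\frac14|v_1-v_0|^2$, we obtain
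$$m-|m|^2X(x)=\tfrac12(u_0+u_1)+tX(x)=u+t(X(x)+e),$$
where $e\in E_x$ and $|e|=O(\delta)$. Hence $R_x(m)\in C$ for small $\delta$, locally uniformly in $x$. A closed midpoint-convex set is convex, so Lemma 2.4(2) applies. ∎

### A.3 Surfaces and constant curvature

*Proof of Proposition 3.2.* Let $v_0,v_1\in T_xM$ be small and linearly independent. Near $x$, the exponential image of their span is a totally geodesic surface. Write its metric in polar coordinates as $dr^2+j(r,\theta)^2d\theta^2$, where
$$j=r-\tfrac16K(x)r^3+O(r^4).$$
This expansion can be differentiated.

The geodesic $\gamma$ from $R_x^a(v_0)$ to $R_x^a(v_1)$ is nowhere radial. It is a graph $r=r(\theta)$ over an interval of length less than $\pi$, and
$$r''=jj_r+\frac{j_\theta}{j}r'+2\frac{j_r}{j}r'^2.$$
Let $\rho$ be the radius in the chart $(R^a_x)^{-1}$. Then $r=\rho+a\rho^3$, so $W=1/\rho=1/r+ar+O(r^3)$. Along $\gamma$,
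$$
\begin{aligned}
W''+W&=(W_rjj_r+W)+W_r\frac{j_\theta}{j}r'+\Big(2W_r\frac{j_r}{j}+W_{rr}\Big)r'^2\\
&=\Big(\tfrac23\big(3a(x)+K(x)\big)+O(r)\Big)\Big(r+\frac{r'^2}{r}\Big).
\end{aligned}\tag{A.2}
$$
Here the middle term is $O(r)r'$, and $2|r'|\le r+r'^2/r$. The errors are locally uniform in $x$.

The straight segment $[v_0,v_1]$ satisfies $W''+W=0$. On an interval shorter than $\pi$, a function with zero boundary values and $W''+W>0$ is negative inside. Consequently, if $3a+K>0$ at $x$, each ray through the open segment meets it before meeting $\gamma$. If $3a+K<0$, the ray meets $\gamma$ first.

(1) Suppose $x$ and $R^a_x(v_i)$ lie in a g-convex set $C$. Then $C$ contains $\gamma$ and all geodesics from $x$ to $\gamma$. Hence it contains $R^a_x([v_0,v_1])$. For dependent $v_0,v_1$, this image is the geodesic between its endpoints. Lemma 2.4(2) applies.

(2) Let $3a+K<0$ at $x$, and work in a small strongly convex disc $\Sigma$ around $x$ in one of the surfaces above. Take a smaller closed metric disc $Q$ with $x\in\partial Q$. Choose distinct points $p_k\in\partial Q$ converging monotonically to $x$.

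The geodesic of $\Sigma$ through $p_k,p_{k+1}$ meets $\partial Q$ only at these points, and cuts $\Sigma$ into two convex sides. Let $H_k$ be the closed side containing $x$. It contains every $p_i$. The set $C=Q\cap\bigcap_kH_k$ is compact and strongly convex. For large $k$, the midpoint of $p_k,p_{k+1}$ in the chart $(R^a_x)^{-1}$ lies beyond the geodesic joining them, hence outside $H_k$. By Lemma 2.4(1), $C$ is not $R^a$-convex. ∎

### A.4 Normal coordinates

In the next two subsections, we identify a neighborhood of $x$ with a ball in $T_xM$ by normal coordinates. Derivatives $D$, gradients and norms are Euclidean. The Riemannian Hessian is
$$\operatorname{Hess}h(u,u)=D^2h(u,u)-Dh(\Gamma_y(u,u)),$$
and the standard expansion of the Christoffel symbols reads
$$\Gamma_y(u,u)=\tfrac23\mathrm{Rm}(y,u)u+O(|y|^2|u|^2),\qquad\Gamma_{tu}(u,u)=0.\tag{A.3}$$
Here $\mathrm{Rm}$ is the curvature tensor at $x$, signed so that $\langle\mathrm{Rm}(y,u)u,y\rangle\ge0$ on a sphere. After an affine change, every chart $\phi$ satisfies $\phi(0)=0$ and $D\phi(0)=\mathrm{id}$.

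For a unit vector $w$, let $J_w=\mathrm{Rm}(\cdot,w)w$, a symmetric operator on $w^\perp$. If every $J_w$ is scalar, then planes sharing a line have equal curvature, so all planes do. At an anisotropic point, the $w$ with scalar $J_w$ therefore form a proper algebraic subset of the unit sphere, which is nowhere dense. For every other $w$, there are $e,\nu$ such that $w,e,\nu$ are orthonormal and
$$\beta:=\langle\mathrm{Rm}(e,w)w,\nu\rangle>0.\tag{A.4}$$

### A.5 Two bodies

*Proof of Theorem 3.3.* Fix $w,e,\nu$ as in (A.4). Put
$$\ell(y)=\langle\nu,y\rangle,\qquad L_Z(U)=\tfrac23\langle\mathrm{Rm}(Z,U)U,\nu\rangle.$$
We build bodies for which a common convexifying chart would make $L$ approximately the Hessian of a function on $\nu^\perp$. The last step shows that this is impossible.

**Step 1: almost flat faces.** Choose $\kappa\ge1$ and $r>0$ such that, for $|p|,|y|\le r$:

- $\|\Gamma_p\|\le\kappa|p|$;
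- for each covector $\xi$ with $|\xi|\le2$, the function $y\mapsto\xi\big(y-p+\frac12\Gamma_p(y-p,y-p)\big)$ has Riemannian Hessian of norm at most $\kappa|y-p|$;
- the function $y\mapsto|y-p|^3$ satisfies $\operatorname{Hess}(u,u)\ge|y-p||u|^2$.

The second condition can be met because that Hessian is smooth and vanishes at $y=p$. The third follows from
$$3|y||u|^2\le D^2(|y|^3)(u,u)\le6|y||u|^2.$$

Write $d=|y-p|$. Taylor's formula gives an absolute constant $c_0\in(0,1)$ with
$$c_0d^2(|p|+d)\le|y|^3-|p|^3-3|p|\langle p,y-p\rangle\le3d^2(|p|+d).$$
For the lower bound, note that $\int_0^1(1-t)|p+t(y-p)|\,dt$ is a norm in the pair $(p,y-p)$.

Set $\Lambda=(\kappa+1)/c_0$, $\psi(y)=\Lambda|y|^3$ and $h^\pm=\psi\mp\ell$. Decrease $r$ so that $3\Lambda r^2\le1$ and the closed ball $\bar B_r$ is strongly convex. Define
$$A_p^\pm(y)=h^\pm(p)+Dh^\pm(p)\Big(y-p+\tfrac12\Gamma_p(y-p,y-p)\Big)+\kappa|y-p|^3.$$
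Each $A^\pm_p$ is geodesically convex on $\bar B_r$. With $\Lambda'=3\Lambda+\kappa$, the estimates above give
$$d^2(|p|+d)\le h^\pm(y)-A_p^\pm(y)\le\Lambda'd^2(|p|+d).\tag{A.5}$$

**Step 2: the bodies.** Choose $\theta,\eta\in(0,\frac12)$ with
$$14\kappa\theta<\beta,\qquad36\Lambda'\eta^2\le\theta^3.\tag{A.6}$$
Let $\Omega\subset\nu^\perp$ be the open ball of radius $3$ around a point $Z_0$ with $|Z_0|=5$. Let $\mathcal P\subset\Omega$ be a finite $\eta$-net, and put $\varepsilon_k=8^{-k}r$ for $k\ge2$. Define
$$C^\pm=\Big\{y\in\bar B_r:\ A_p^\pm(y)\le0\ \text{ for all }p\in\{0\}\cup\bigcup_k\varepsilon_k\mathcal P\Big\}.$$
These sets are compact and strongly convex. By (A.5) and the constraint with $p=0$, we have, within $\bar B_r$,
$$\{\pm\ell\ge\Lambda|y|^3\}\subset C^\pm\subset\{\pm\ell\ge\kappa|y|^3\}.\tag{A.7}$$
So they are convex bodies meeting only at $0$.

Suppose $y=\varepsilon_kY$ with $\operatorname{dist}(Y,\Omega)\le\eta$. Some $P\in\mathcal P$ has $|Y-P|\le2\eta$. By (A.5) and (A.6),
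$$h^\pm(y)-A^\pm_{\varepsilon_kP}(y)\le\theta^3\varepsilon_k^3.$$
The index set is compact, so $A_p^\pm(y)$ attains its maximum in $p$. By (A.5) again, any maximizer satisfies $|y-p|\le\theta\varepsilon_k$. Hence $\varepsilon_k<|p|<9\varepsilon_k$, which forces $p\in\varepsilon_k\mathcal P$. Thus only the faces of scale $\varepsilon_k$ matter at such points.

**Step 3: the rescaled faces.** By (A.3), as $\varepsilon\to0$,
$$A^\pm_{\varepsilon P}(\varepsilon Y)=\mp\varepsilon\ell(Y)+\varepsilon^3\big(q_P^\pm(Y)+o(1)\big).\tag{A.8}$$
The error tends to zero in $C^1$ on compact sets, and
$$q_P^\pm(Y)=\psi(P)+D\psi(P)(Y-P)\mp\tfrac12L_P(Y-P)+\kappa|Y-P|^3.$$
Put $f^\pm=\max_{P\in\mathcal P}q_P^\pm$ on $\Omega$. The rescaled limit of (A.5) shows, as in Step 2, that a maximizer $P$ at $Z$ has $|Z-P|\le\theta$. Also $|L_Z(U)|\le\kappa|Z||U|^2$, and $L_Z$ is linear in $Z$. So every maximizer satisfies
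$$D^2q_P^\pm(Z)(U,U)\le\mp L_Z(U)+7\kappa\theta|U|^2.\tag{A.9}$$

**Step 4: the limit of a convexifying chart.** Suppose $\phi$ convexifies both bodies at $0$. By (A.7), the tangent cone of $\phi(C^\pm)$ at $0$ is $\{\pm\ell\ge0\}$. Hence, near $0$,
$$\phi(C^\pm)=\{z+s\nu:\ z\in\nu^\perp,\ \pm s\ge F^\pm(z)\},$$
where $F^\pm\ge0$ is convex and $F^\pm(z)=o(|z|)$. For $Z\in\Omega$ and large $k$, define
$$F_k^\pm(Z)=\varepsilon_k^{-3}F^\pm(\varepsilon_kZ),\qquad y_k^\pm(Z)=\phi^{-1}\big(\varepsilon_kZ\pm F^\pm(\varepsilon_kZ)\nu\big).$$
Then $y_k^\pm(Z)\in\partial C^\pm$, and $y_k^\pm(Z)/\varepsilon_k\to Z$ uniformly. Step 2 gives $\max_PA^\pm_{\varepsilon_kP}(y_k^\pm)=0$. So (A.8) yields
$$\pm\ell(y_k^\pm)=\varepsilon_k^3(f^\pm+o(1)).$$
On the other hand, $\phi^{-1}$ is $C^1$ with derivative $\mathrm{id}$ at $0$. Integrating along the vertical segment between $\phi(y_k^-)$ and $\phi(y_k^+)$ gives
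$$\ell(y_k^+-y_k^-)=(1+o(1))\,\varepsilon_k^3(F_k^++F_k^-).$$
Therefore $F_k^++F_k^-\to f^++f^-$ uniformly. The convex functions $F_k^\pm$ are nonnegative, hence uniformly bounded. Along a subsequence they converge locally uniformly to convex functions $G^\pm$. We may thus define
$$g=G^+-f^+=f^--G^-.\tag{A.10}$$

**Step 5: creases survive.** Let $Z(t)=Z_*+tU$, with $Z_*\in\Omega$ and $U\in\nu^\perp$. We claim that the derivative of $G^\pm(Z(t))$ jumps at $t=0$ by at least as much as that of $f^\pm(Z(t))$. Replacing $\nu$ by $-\nu$ exchanges the two cases, so we treat the plus sign and omit it.

Let $\mathcal I=\{P:q_P(Z_*)=f(Z_*)\}$ and $\lambda_P=Dq_P(Z_*)U$. Let $\mu_0<\dots<\mu_l$ be the distinct values of $\lambda_P$ on $\mathcal I$. The jump for $f$ is $\mu_l-\mu_0$, and we may assume $l\ge1$.

For a given $k$, call $P$ *active at $t$* if $A_{\varepsilon_kP}(y_k(Z(t)))=0$. Fix a small $\tau>0$. By (A.8), the following hold for large $k$:

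- each $t\in[-\tau,\tau]$ has an active index, and all active indices lie in $\mathcal I$;
- indices active at $-\tau$ have $\lambda_P=\mu_0$, and indices active at $\tau$ have $\lambda_P=\mu_l$.

Suppose $P$ is active at $t$, and write $y=y_k(Z(t))$. The $C^1$ function $A_{\varepsilon_kP}\circ\phi^{-1}$ is nonpositive on $\phi(C)$ and vanishes at $\phi(y)$. Its gradient there is thus an outer normal to the epigraph of $F$. By (A.8), this gradient is
$$T\Big(-\nu+\varepsilon_k^2\big(\nabla q_P(Z(t))+o(1)\big)\Big)=\alpha_P(\xi_P-\nu),\qquad\xi_P\in\partial F(\varepsilon_kZ(t)),$$
where $T=(D\phi(y)^{-1})^{\mathsf T}=\mathrm{id}+o(1)$. In particular, $\alpha_P=1+o(1)$ and $\xi_P=o(1)$.

If $P'$ is also active at $t$, the matrix $T$ is the same for both, so the terms $T\nu$ cancel on subtraction. The $\nu$-component of the difference gives $\alpha_P-\alpha_{P'}=O(\varepsilon_k^2)$. Pairing the difference with $U$ then gives
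$$\varepsilon_k^{-2}\langle\xi_P-\xi_{P'},U\rangle=\lambda_P-\lambda_{P'}+O(\tau)+o(1).\tag{A.11}$$
Both $\varepsilon_k^{-2}\xi_P$ and $\varepsilon_k^{-2}\xi_{P'}$ are subgradients of $F_k$ at $Z(t)$. So (A.11) bounds from below the jump at $t$ of the derivative of $F_k\circ Z$.

For $1\le i\le l$, consider the set of $t$ having an active index with $\lambda_P\le\mu_{i-1}$, and the set of $t$ having one with $\lambda_P\ge\mu_i$. These sets are closed and nonempty, and they cover $[-\tau,\tau]$. So they meet at some $t_i$.

At each distinct point among the $t_i$, apply (A.11) to the largest and smallest active slopes. The intervals between these slopes cover $[\mu_0,\mu_l]$. Summing and using convexity,
$$(F_k\circ Z)'(\tau+)-(F_k\circ Z)'((-\tau)-)\ge\mu_l-\mu_0-O(\tau)-o(1).$$
Under locally uniform convergence of convex functions, right derivatives are upper semicontinuous and left derivatives are lower semicontinuous. Letting $k\to\infty$ and then $\tau\to0$ proves the claim.

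**Step 6: the contradiction.** The functions $q_P^\pm$ are semialgebraic. So a compact segment in $\Omega$ splits into finitely many intervals, on each of which $f^+$ equals a single $q_P^+$. Inside each interval, apply (A.9) and the convexity of $G^+$ to $g=G^+-f^+$. At the break points, apply Step 5. This gives, in the sense of distributions,
$$\frac{d^2}{dt^2}g(Z+tU)\ge L_{Z+tU}(U)-7\kappa\theta|U|^2.$$
The same argument for $g=f^--G^-$ gives the upper bound $L_{Z+tU}(U)+7\kappa\theta|U|^2$.

Write $\Delta_Ug(Z)=g(Z+U)+g(Z-U)-2g(Z)$. Integrating against $1-|t|$ on $[-1,1]$ yields
$$|\Delta_Ug(Z)-L_Z(U)|\le7\kappa\theta|U|^2\qquad(Z\pm U\in\Omega).\tag{A.12}$$
Every function satisfies the identity
$$
\begin{aligned}
&\Delta_{2w}g(Z_0+e)-\Delta_{2w}g(Z_0-e)\\
&\qquad=(\Delta_{w+e}-\Delta_{w-e})g(Z_0+w)-(\Delta_{w+e}-\Delta_{w-e})g(Z_0-w).
\end{aligned}
$$
All points involved lie within $\sqrt5$ of $Z_0$, hence in $\Omega$. Replace each second difference using (A.12). The left side becomes $8L_e(w)=\frac{16}3\beta$. The right side becomes $2\big(L_w(w+e)-L_w(w-e)\big)=-\frac83\beta$. The total error is at most $112\kappa\theta$. Thus $8\beta\le112\kappa\theta$, contradicting (A.6). ∎

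### A.6 Smooth bodies

For orthonormal $w,\nu$, write $J=J_w$ and $y=tw+v$ with $v\perp w$. Put $b=(1+|J\nu|^2)/12$.

**Lemma A.1.** *There are constants $\mu,\lambda,r>0$ such that, for*
$$H(y)=-\langle\nu,y\rangle+|v|^2-\tfrac13t^2\langle J\nu,v\rangle+bt^4+\mu t^2|v|^2+\lambda|y|^6,$$
*the set $C_{w,\nu}=\{y\in\bar B_r:H(y)\le0\}$ is a convex body with smooth boundary.*

*Proof.* First let $\lambda=0$, and write $H=-\langle\nu,y\rangle+f$. For $u=\tau w+\zeta$ with $\zeta\perp w$, put
$$N^2=|y|^2\tau^2+|\zeta|^2,\qquad\mathcal E=|v||\tau|N+|y|N^2.$$
Using $\Gamma_{tw}(w,w)=0$ and (A.3), we have
$$
\begin{aligned}
\Gamma_y(w,w)&=\tfrac23Jv+O(|y||v|),\\
2\Gamma_y(w,\zeta)&=-\tfrac23tJ\zeta+O\big((|v|+|y|^2)|\zeta|\big),\\
\Gamma_y(\zeta,\zeta)&=O(|y||\zeta|^2).
\end{aligned}
$$
Hence $\Gamma_y(u,u)=\frac23J(\tau^2v-t\tau\zeta)+O(\mathcal E)$. Where $\mu|y|^2\le1$, we have $|Df|=O(|y|)$, so $Df(\Gamma_y(u,u))=O(\mathcal E)$. These constants do not depend on $\mu$.

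In $\operatorname{Hess}H=D^2f+\langle\nu,\Gamma\rangle-Df(\Gamma)$, the terms $\tau^2\langle J\nu,v\rangle$ cancel. For some $c$ independent of $\mu$, we obtain
$$
\begin{aligned}
\operatorname{Hess}H(u,u)&\ge2|\zeta|^2-2t\tau\langle J\nu,\zeta\rangle+12bt^2\tau^2+2\mu|v|^2\tau^2-8\mu|y|N^2-c\mathcal E\\
&\ge N^2+(2\mu-1)|v|^2\tau^2-c|v||\tau|N-(8\mu+c)|y|N^2.
\end{aligned}
$$
Choose $2\mu-1=c^2/2$. The last expression is then at least $\big(\frac12-(8\mu+c)|y|\big)N^2$. So $H$ is geodesically convex on a small strongly convex ball $\bar B_r$, on which we may assume that $|y|^6$ is geodesically convex too.

Now choose $\lambda$ so large that $H>0$ on $\partial B_r$. The convex function $H$ is negative at $s\nu$ for small $s>0$. Therefore $0$ is a regular value, and the lemma follows. ∎

*Proof of Theorem 3.4.* Suppose $\phi$ convexifies every $C_{w,\nu}$ at $0$. The tangent cone of $\phi(C_{w,\nu})$ at $0$ is $\{\langle\nu,\cdot\rangle\ge0\}$, so $\langle\nu,\phi\rangle\ge0$ on $C_{w,\nu}$ near $0$. For small $t$, the point $tw+(b+1)t^4\nu$ lies in $C_{w,\nu}$. Since $\phi$ is locally Lipschitz, $\langle\nu,\phi(tw)\rangle\ge-O(t^4)$. Letting $\pm\nu$ run through an orthonormal basis of $w^\perp$ gives
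$$\operatorname{dist}(\phi(tw),\mathbb Rw)=O(t^4)$$
for each unit $w$.

The closed sets $\{w:\operatorname{dist}(\phi(tw),\mathbb Rw)\le kt^4\text{ for }0\le t\le1/k\}$, with $k$ a large integer, therefore cover the unit sphere. By Baire's theorem, one of them has an interior point. For this $k$, on an open cone and as $y\to0$,
$$\phi(y)=(1+o(1))\,y+E(y),\qquad|E(y)|\le k|y|^4,\tag{A.13}$$
where the factor $1+o(1)$ is a scalar. Choose $w$ in this cone and $e,\nu$ satisfying (A.4).

Fix $Z>0$, and put $Q(T)=Z^2-\frac13\beta ZT^2+bT^4$. If $t=\varepsilon T+o(\varepsilon)$ and $v=\varepsilon^2Ze+o(\varepsilon^2)$, then
$$H(y)=-\langle\nu,y\rangle+\varepsilon^4(Q(T)+o(1)).\tag{A.14}$$
For $T=1,3$ and small $\varepsilon$, the points
$$y_T=\varepsilon Tw+\varepsilon^2Ze+\varepsilon^4(Q(T)+1)\nu$$
thus lie in $C_{w,\nu}$ and in the cone. By convexity,
$$y=\phi^{-1}\big(\tfrac12\phi(y_1)+\tfrac12\phi(y_3)\big)\in C_{w,\nu}.$$
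Since $y=2\varepsilon w+o(\varepsilon)$, it also lies in the cone. Applying (A.13) to $y_1$, $y_3$ and $y$ shows that $v(y)=\varepsilon^2Ze+o(\varepsilon^2)$ and
$$\langle\nu,y\rangle\le\varepsilon^4\Big(\tfrac12\big(Q(1)+Q(3)\big)+1+57k+o(1)\Big),$$
where $57=\frac12(1+3^4)+2^4$. As $H(y)\le0$, (A.14) gives
$$\tfrac13\beta Z-25b=Q(2)-\tfrac12\big(Q(1)+Q(3)\big)\le1+57k.$$
This fails for large $Z$. ∎

### A.7 The classification

*Proof of Theorem 3.5.* Proposition 3.2 with $a=1-K/3$ gives (1)⇒(2), and (2) implies (3) and (4). If (3) or (4) holds, then Lemma 2.4(1), with Theorem 3.4 or Theorem 3.3 respectively, excludes anisotropic points. In dimension at least three, Schur's theorem [5, Chapter 4] then says that the curvature is constant. ∎

*Proof of Corollary 3.6.* Combine Theorem 3.5 with Proposition 3.2 for $a=0$. In the flat case, $\exp_x$ is a local isometry, so Lemma 2.4(2) applies directly. ∎

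## Appendix B. Proofs of Results in Section 4

*Proof of Corollary 4.1.* Say $m\ge3$. Each component of $\mathrm{St}(m,p)$ is compact, has positive dimension and has finite fundamental group, so it is not flat. By homogeneity, its curvature tensor is nonzero at every point. In $\mathcal M$, planes containing a direction of the factor $\mathbb R^p$ have zero curvature. Hence every point is anisotropic. Apply Theorem 3.3 and Lemma 2.4(1) on the component through that point. ∎

*Proof of Corollary 4.2.* Choose orthonormal $w,\nu_0\in T_xM$ spanning a plane of curvature $K_0\ne0$. At $(x,0)\in M\times\mathbb R$, with $s$ the last coordinate, put
$$\nu=\frac{\nu_0+\partial_s}{\sqrt2},\qquad e=\operatorname{sgn}(K_0)\,\frac{\nu_0-\partial_s}{\sqrt2}.$$
Then (A.4) holds with $\beta=|K_0|/2$. Construct $C^\pm$ as in Section A.5.

On $\bar B_r$ we have $DA_p^\pm=\mp\ell+O(r^2)$, uniformly in $p$. For small $r$, the faces are therefore uniformly Lipschitz and satisfy $\mp\partial_sA_p^\pm\ge\frac12$. So, near $(x,0)$,
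$$C^+=\{s\ge f_1\},\qquad C^-=\{s\le-f_2\},$$
for Lipschitz functions $f_1,f_2$ vanishing at $x$. They are geodesically convex near $x$, because $C^\pm$ are strongly convex and $s$ is affine along geodesics. If both $f_i\circ R_x$ were convex near $0$, the chart $R_x^{-1}\times\mathrm{id}$ would convexify both bodies at $(x,0)$, contrary to Section A.5.

The statement about flat manifolds holds because $\exp_x$ is then a local isometry. ∎
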